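# Symmetrised M-estimators of scatter without convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Symmetrised M-estimators of scatter solve an equation with two weight functions, $w_1$ and $w_2$, on the pairwise differences of $k$-variate data. Their asymptotic normality is known when $\sqrt n$-consistency is assumed, or when the equation comes from a geodesically convex criterion. We drop both requirements in the elliptical model. The weights are taken to be bounded, Lipschitz and of bounded variation on the logarithmic scale, with $w_2$ bounded away from zero.

For fixed $k\ge2$, all roots estimate the shape consistently at every elliptical distribution if $r^kw_1(r)$ is nondecreasing. For positive $w_1$ with a positive limit at infinity and $w_1(r)/r$ integrable at zero, this condition is also necessary if the conclusion is to hold for every $w_2$. Asymptotic normality follows when the scale is identified. If $k\to\infty$, $k/n\to0$ and the bounds on the weights are uniform, neither monotonicity nor identification is needed: standardised linear contrasts of the shape of any equivariantly chosen root are asymptotically normal.

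*Keywords:* Consistency, elliptical distribution, high dimension, M-estimator, pairwise differences, redescending weights.

## 1 Introduction

Robust multivariate methods need an estimate of scatter that is affine equivariant and does not rely on moments. The usual reference model is the elliptical one, $\boldsymbol\mu+\Sigma^{1/2}\boldsymbol x$, where the $k$-vector $\boldsymbol x$ is spherically distributed. Maronna [15] and Huber [11] developed M-estimation of $\Sigma$ in this model, and Tyler [19] introduced a distribution-free limiting case. Dümbgen [5] applied Tyler's estimator to pairwise differences, which removes the location $\boldsymbol\mu$ from the problem.

Sirkiä, Taskinen and Oja [17] extended this construction to Huber's equation with two weight functions $w_1$ and $w_2$. Their Theorem 4 gives the limiting normal distribution at a spherical law, for fixed $k$ and smooth weights, provided that the estimator is $\sqrt n$-consistent. They left consistency open, and pointed out that the results of Arcones et al. [1] reach only estimators defined by minimisation.

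Dümbgen, Pauly and Schweizer [7] later settled the geodesically convex case, in which $w_2$ is constant and $w_1$ is constant or smooth and strictly increasing. Their results, and those of Dümbgen and Nordhausen [6] on incomplete symmetrisation, hold in fixed dimension without ellipticity. For $k/n\to0$, Dümbgen [5] obtained a linear expansion and a bound on the condition number in the case of constant weights. High-dimensional results for unsymmetrised estimators, such as [2, 13, 16], also use constant or monotone weights. For redescending weights, uniqueness of the population functional has been studied under unimodality by Davies [3], Tatsuoka and Tyler [18] and Kent and Tyler [12].

Without convexity the equation may have many roots, and it need not be the gradient of any criterion. In this paper we control all of its roots at once. We work in the elliptical model, under a boundedness and regularity condition (W) on the weights.

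* In fixed dimension, it is enough for consistency of shape that $r^kw_1(r)$, rather than $w_1(r)$, be nondecreasing. Under mild conditions on $w_1$, this is also necessary for consistency at all elliptical laws and for all $w_2$.
* If in addition the scale is identified and its estimating equation is nondegenerate, Theorem 4 of [17] holds for every root with no consistency assumption.
* If $k\to\infty$, $k/n\to0$ and (W) holds uniformly, the limit theorem for shape holds for every equivariantly chosen root with no further condition.

Section 2 gives the assumptions and shows that roots exist and are well conditioned. Consistency is treated in Section 3 and limiting distributions in Section 4. Section 5 discusses the scope of the results. The proofs are in the Appendix.

## 2 Definitions and basic properties

Let $k\ge2$, and let $\boldsymbol x_1,\dots,\boldsymbol x_n$ be a random sample from a spherical distribution $F$ with no atom at the origin. Neither a density nor moments are required. A generic difference $\boldsymbol z=\boldsymbol x_1-\boldsymbol x_2$ is written as $R\boldsymbol\theta$, where $R=\|\boldsymbol z\|$ and the direction $\boldsymbol\theta$ is uniform on the sphere and independent of $R$. For $C>0$ put
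$$r(C)=\|C^{-1/2}\boldsymbol z\|,\qquad \boldsymbol u(C)=C^{-1/2}\boldsymbol z/r(C).$$
The average of a quantity over all pairs $i<j$ is denoted by $U_n[\cdot]$. Matrices carry the inner product $\langle A,B\rangle=Tr(AB)$ and the Frobenius norm $\|\cdot\|$.

**Definition 1.** *A root is a symmetric matrix $C>0$ such that*
$$\Psi_n(C):=U_n\big[w_1(r(C))\,\boldsymbol u(C)\boldsymbol u(C)^T-w_2(r(C))\,I_k\big]=0. \tag{1}$$
*Its shape is $V(C)=kC/Tr(C)$.*

This is equation (7) of [17]. If $w_2=1$ and $w_1(r)=r\rho'(r)$, the roots are the stationary points of
$$U_n[\rho(r(C))]+\tfrac12\log|C|. \tag{2}$$
The set of roots is affine equivariant. Hence all results below apply to elliptical data with $\Sigma^{-1/2}C\Sigma^{-1/2}$ in place of $C$.

Write $\psi_1(s)=w_1(e^s)/k$ and $\psi_2(s)=w_2(e^s)$. Our standing assumption involves constants $0<\kappa\le1\le K$.

**(W)** The functions $\psi_1$ and $\psi_2$ take values in $[0,K]$, their Lipschitz constants and total variations are at most $K$, and $\psi_2\ge\kappa$.

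For existence only, we use a sign condition.

**(S)** $w_1(r)\le kw_2(r)$ for all small $r$, and $w_1(r)\ge kw_2(r)$ for all large $r$.

Both conditions hold for Dümbgen's estimator, where $w_1=k$ and $w_2=1$. They also hold for the symmetrised Huber estimator of [17] with a fixed quantile level. In both cases $K$ and $\kappa$ do not depend on $k$. An example outside the convex theory is
$$w_1(r)=k\{2y+4y(1-y)\},\qquad w_2(r)=1+4y(1-y),\qquad y=\frac{r^2}{1+r^2}. \tag{3}$$
Here neither weight is monotone, but $r^kw_1(r)$ is increasing.

**Theorem 1.** *Assume (W). There are constants $\Lambda$ and $B$, depending only on $K$ and $\kappa$, such that the following holds with probability at least $1-B\sqrt{k/n}$. Every root has condition number at most $\Lambda$, and if (S) holds, there is at least one root.*

## 3 Consistency

In this section $k$ is fixed. We say that *all roots are shape consistent* if, for each $\varepsilon>0$, the probability that some root has $\|V(C)-I_k\|>\varepsilon$ tends to zero. Consider the conditions

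**(a)** $r^kw_1(r)$ is nondecreasing;

**(b)** $F$ has a density that is a nonincreasing function of $\|\boldsymbol x\|$.

**Theorem 2.** *(i) Under (W) and either (a) or (b), all roots are shape consistent.*

*(ii) Let $w_1$ satisfy its part of (W). Suppose that $w_1>0$ on $(0,\infty)$, $w_1(\infty)>0$ and $\int_0^1w_1(r)r^{-1}dr<\infty$. If (a) fails, there are a spherical $F$ with a bounded density, a weight $w_2$ and an $\varepsilon>0$ with the following properties. Conditions (W) and (S) hold, for suitable $K$ and $\kappa$, and with probability tending to one some root has $\|V(C)-I_k\|>\varepsilon$.*

For the weights $w_1$ in (ii), condition (a) is therefore equivalent to shape consistency of all roots for all $F$ and all $w_2$. In particular, the exponent $k$ cannot be increased.

At the population level, the role of (b) is familiar from [3, 12, 18], and our proof uses a symmetry argument of the kind found there. What is added is the criterion (a), its necessity, and the passage to all sample roots.

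## 4 Limiting distributions and efficiencies

Under (W), the variable $R$ has a density and the weights are differentiable almost everywhere. We can therefore define
$$\eta_1=\frac{E[Rw_1'(R)+kw_1(R)]}{2k(k+2)},\qquad \eta_2=\frac{E[Rw_1'(R)-kRw_2'(R)]}{4k},$$
and, when the denominators are nonzero,
$$\alpha(r)=\frac{E[w_1(R)(1-k\theta_2^2)\mid\boldsymbol x_1=r\boldsymbol e_1]}{\eta_1},\qquad \gamma(r)=\frac{E[w_1(R)-kw_2(R)\mid\boldsymbol x_1=r\boldsymbol e_1]}{\eta_2}.$$
The influence function and the off-diagonal variance are
$$IF(\boldsymbol x)=\alpha(\|\boldsymbol x\|)\Big(\frac{\boldsymbol x\boldsymbol x^T}{\|\boldsymbol x\|^2}-\frac{I_k}{k}\Big)+\gamma(\|\boldsymbol x\|)\frac{I_k}{k},\qquad \tau=\frac{E[\alpha(\|\boldsymbol x_1\|)^2]}{k(k+2)}.$$
These quantities were derived in [17]. The 2006 manuscript of that paper prints $k^2$ in front of $w_2'$ in $\eta_2$, whereas its proof gives $k$.

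In fixed dimension the scale has to be identified. This is a one-dimensional condition.

**(F)** The only solution $\sigma\in[0,\infty]$ of $E[w_1(R/\sigma)-kw_2(R/\sigma)]=0$ is $\sigma=1$, the end points being read as limits.

The value $1$ is a normalisation of $F$. After rescaling $F$, both (F) and $\eta_2>0$ hold whenever $w_1-kw_2$ is nondecreasing, strictly increasing near zero, and changes sign. This covers Huber's weights and example (3).

A global minimiser of (2) needs neither (a) nor (b), so we add a third alternative.

**(c)** $w_2=1$, $w_1(0+)<k<w_1(\infty)$, and $\widehat C$ minimises (2).

**Theorem 3.** *Let $k$ be fixed, and let $\widehat C$ be any estimator that is a root with probability tending to one. Assume (W), (F) and one of (a), (b), (c). Then $\eta_1>0$, $\widehat C\to_p I_k$, and $\widehat V=V(\widehat C)$ satisfies*
$$\sqrt n(\widehat V-I_k)=\frac1{\sqrt n}\sum_{i=1}^n\alpha(\|\boldsymbol x_i\|)\Big(\frac{\boldsymbol x_i\boldsymbol x_i^T}{\|\boldsymbol x_i\|^2}-\frac{I_k}{k}\Big)+o_p(1). \tag{4}$$
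*If also $\eta_2\ne0$, then $\widehat C$ is $\sqrt n$-consistent and*
$$\sqrt n\,vec(\widehat C-I_k)\to_d N_{k^2}\big(\mathbf 0,\;E[vec(IF(\boldsymbol x_1))\,vec(IF(\boldsymbol x_1))^T]\big).$$
*For Dümbgen's estimator, (4) holds without (F).*

The distribution and weights constructed for Theorem 2(ii) satisfy (F) and $\eta_2>0$. Thus these two conditions cannot make up for the failure of (a).

We next let the dimension grow. Denote by $\tau(\sigma)$ the value of $\tau$ for the weight $w_1(\cdot/\sigma)$, and put $\widehat\sigma=\{Tr(\widehat C^{-1})/k\}^{-1/2}$.

**Theorem 4.** *Let $k\to\infty$ and $k/n\to0$. Let $F$, $w_1$ and $w_2$ depend on $n$ in any way, subject to (W) with fixed $K$ and $\kappa$. Let $\widehat C$ be an orthogonally equivariant estimator that is a root with probability tending to one. Then*
$$\|\widehat V-I_k\|=O_p(k/\sqrt n),\qquad 1-o_p(1)\le\tau(\widehat\sigma)=O_p(1).$$
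*Moreover, for every sequence of nonrandom symmetric matrices $A$ with $Tr(A)=0$ and $\|A\|=1$,*
$$\frac{\sqrt n\,\langle A,\widehat V-I_k\rangle}{\sqrt{2\tau(\widehat\sigma)}}\to_d N(0,1).$$

For example, $\sqrt{n/\tau(\widehat\sigma)}\,\widehat V_{12}\to_dN(0,1)$. The root may be selected from the data by any equivariant rule, and its scale need not converge. The lower bound on $\tau(\widehat\sigma)$ says that, in this regime, no choice of weights and radial law improves on the variance $1$ of the Gaussian sample covariance matrix. For monotone weights the normalisation can be made nonrandom.

**Corollary 1.** *In Theorem 4, suppose also that $w_1$ is nondecreasing, $w_2$ is nonincreasing and $E[w_1(R)]=kE[w_2(R)]$. Then $\tau(\widehat\sigma)$ may be replaced by $\tau$.*

## 5 Final remarks

Theorems 2(ii) and 4 are compatible because the threshold in (a) recedes as $k$ grows. If $E[w_1(R)]=kE[w_2(R)]$, then (W) gives $2(k+2)\eta_1\ge k\kappa-K$. The counterexample has $\eta_1<0$, so it requires $K/\kappa>k$.

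The results use ellipticity and bounded weights, and therefore do not contain those of [7] for general distributions. In Theorem 2(ii) the weight $w_2$ is constructed from $w_1$, and we do not claim that (a) is necessary for each particular $w_2$. In growing dimension, we have not treated the limiting law of the scale or the case in which $k/n$ has a positive limit.

## Appendix: Proofs of the results

Write $S=\log R$, $n'=\lfloor n/2\rfloor$ and $A^\circ=A-Tr(A)I_k/k$. The letter $B$ denotes constants that may change from line to line. Except in the proofs of Theorems 2 and 3, they do not depend on $n$, $k$ or $F$.

We repeatedly use Hoeffding's *averaging principle* [10]. For an even kernel, $U_n$ is the average, over permutations of the sample, of the mean over the $n'$ independent differences $\boldsymbol x_{2l-1}-\boldsymbol x_{2l}$. By Jensen's inequality, the expectation of a convex function of a family of such $U_n$-averages is at most its value for $n'$ independent differences.

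Parametrise $C=e^{2t}M^{-1}$ with $Tr(M)=k$, and put $q=\boldsymbol\theta^TM\boldsymbol\theta$. Then $\log r(C)=S+\frac12\log q-t$. With $\psi_1$ and $\psi_2$ evaluated at this point, (1) becomes
$$U_n\big[\psi_1\,k\boldsymbol\theta\boldsymbol\theta^T/q\big]=\lambda M^{-1},\qquad \lambda=U_n[\psi_2]. \tag{5}$$
Multiplying by $M$ and taking traces shows that $U_n[\psi_1]=\lambda\in[\kappa,K]$ at a root.

Theorem 1 rests on a bound that allows arbitrary data-dependent weights.

**Lemma 1.** *There are constants $0<c\le\kappa$ and $K_1\ge1$, depending only on $K$ and $\kappa$, such that the following holds with probability at least $1-B\sqrt{k/n}$. For every $M>0$ with trace $k$ and smallest eigenvalue $\mu$, and all $\omega_{ij}\in[0,2K]$ with $U_n[\omega]\ge\kappa$,*
$$cI_k\le T:=U_n[\omega\,k\boldsymbol\theta\boldsymbol\theta^T/q]\le\Big(\frac c{2\mu}+K_1\Big)I_k .$$

**Proof of Lemma 1.** We may assume $n\ge k$. Set
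$$L=\frac{16K}\kappa,\quad \varepsilon_1=\Big(\frac\kappa{32K}\Big)^2,\quad c=\frac{\kappa\varepsilon_1}{4L},\quad b=\frac{16K}c,\quad \varepsilon_2=\Big(\frac c{32Kb}\Big)^2 .$$
For a unit vector $\boldsymbol v$ let $y=k(\boldsymbol v^T\boldsymbol\theta)^2$. Then $Ey=1$ and $Ey^2\le3$, so $E(y-b)_+\le3/(4b)$. Writing $\boldsymbol\theta$ as a normalised Gaussian vector gives, for $\varepsilon\le1$,
$$P(y\le\varepsilon)\le P\big(\chi_1^2\le\varepsilon\chi^2_{k-1}/(k-1)\big)\le\sqrt\varepsilon,$$
where the two chi-square variables are independent.

For $a\in\{\varepsilon_1,\varepsilon_2,b,\infty\}$ we have
$$E\sup_{\boldsymbol v}\big|U_n[\min(y,a)]-E\min(y,a)\big|\le B\sqrt{k/n}.$$
By averaging, it suffices to check this for $n'$ independent directions. For finite $a$, the map $\xi\mapsto\min(\xi^2,a)$ is $2\sqrt a$-Lipschitz. Symmetrisation and the contraction principle [14, Theorem 4.12] then give the bound $8\sqrt{ak/n'}$. For $a=\infty$, we use the bound $B(\sqrt{k/n'}+k/n')$ for the expected operator norm error of the sample covariance matrix of isotropic sub-Gaussian vectors [22, Theorems 3.4.6 and 4.7.1].

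By Markov's inequality, on an event of the stated probability, all $\boldsymbol v$ satisfy
$$U_n[y]\le2,\qquad U_n[(y-b)_+]\le2/b,\qquad U_n[(1-y/\varepsilon_j)_+]\le2\sqrt{\varepsilon_j}\quad(j=1,2).$$
By the spectral decomposition of $M$, the variable $q$ is a convex combination of variables of the form $y$. Hence the first and third inequalities also hold with $q$ in place of $y$. In particular, the fraction of pairs with $y\le\varepsilon_1/2$ is at most $4\sqrt{\varepsilon_1}$, and the fraction with $q\le\varepsilon_2/2$ is at most $4\sqrt{\varepsilon_2}$.

The pairs with $q>L$ or $y\le\varepsilon_1/2$ contribute at most $2K(2/L+4\sqrt{\varepsilon_1})=\kappa/2$ to $U_n[\omega]$. Therefore
$$\boldsymbol v^TT\boldsymbol v=U_n[\omega y/q]\ge\frac\kappa2\cdot\frac{\varepsilon_1}{2L}=c.$$
For the upper bound, split the pairs according to whether $q>\varepsilon_2/2$. Since $q\ge\mu$ and $y\le b+(y-b)_+$,
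$$\boldsymbol v^TT\boldsymbol v\le\frac{8K}{\varepsilon_2}+\frac{2K}\mu\Big(4b\sqrt{\varepsilon_2}+\frac2b\Big)=\frac{8K}{\varepsilon_2}+\frac c{2\mu}.$$
Take $K_1=8K/\varepsilon_2$. $\square$

**Proof of Theorem 1.** Work on the event of Lemma 1. At a root, (5) and the lemma give
$$cI_k\le\lambda M^{-1}\le\big(c/(2\mu)+K_1\big)I_k.$$
As $c\le\kappa\le\lambda\le K$, it follows that $1/\mu\le2K_1/\kappa$ and $M\le(K/c)I_k$. This bounds the condition number.

For existence, let $\mu_0=c/(2K_1)$ and $\mathcal M=\{M:Tr(M)=k,\ M\ge\mu_0I_k\}$. By (S), we can choose a data-dependent $t^*$ such that, for all $M\in\mathcal M$, the average $U_n[\psi_1-\psi_2]$ is nonpositive at $t=t^*$ and nonnegative at $t=-t^*$.

Given $(M,t)\in\mathcal M\times[-t^*,t^*]$, form $T$ with the weights $\omega=\psi_1+(\kappa-U_n[\psi_1])_+$. Let $M'=kT^{-1}/Tr(T^{-1})$, and let $t'$ be the point of $[-t^*,t^*]$ nearest to $t+U_n[\psi_1-\psi_2]$. Lemma 1 gives $cI_k\le T\le(c/\mu_0)I_k$, so $M'\in\mathcal M$. By Brouwer's theorem, the continuous map $(M,t)\mapsto(M',t')$ has a fixed point.

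At a fixed point, the choice of $t^*$ forces $U_n[\psi_1]=U_n[\psi_2]\ge\kappa$. Thus $\omega=\psi_1$. Also, $T$ is a multiple of $M^{-1}$, and $Tr(TM)=kU_n[\psi_1]$ identifies the multiple. This is (5). $\square$

For Theorems 2 and 3 we study the population equation. Put
$$\Psi=E\Psi_n,\qquad \Psi_1(C)=E[w_1(r(C))\boldsymbol u(C)\boldsymbol u(C)^T],\qquad m(t)=e^{kt}E[w_1(e^tR)].$$

**Lemma 2.** *Assume (W).*

*(i) The functions $m$ and $\Psi$ are continuously differentiable, $m'(0)=2k(k+2)\eta_1$, and as $D\to0$,*
$$\Psi(I_k+D)^\circ=-2\eta_1D^\circ+o(\|D\|),\qquad Tr\{\Psi(I_k+D)-\Psi(I_k)\}=-2\eta_2Tr(D)+o(\|D\|).$$

*(ii) Under (a) or (b), $m'(t)>0$ whenever $m(t)>0$.*

*(iii) Under (a) or (b), if $\Psi_1(C)$ is a positive multiple of $I_k$, then so is $C$.*

**Proof of Lemma 2.** Given $\|\boldsymbol x_1\|=a$ and $\|\boldsymbol x_2\|=b$, the variable $R$ has a positive density on $(|a-b|,a+b)$. Let $r^*\le\infty$ be the essential supremum of $\|\boldsymbol x_1\|$. Taking $a$ and $b$ near a common support point shows that $R$ has a density which is positive on $(0,2r^*)$ and zero beyond.

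(i) The function $t\mapsto E\psi_j(S+t)$ has derivative $E\psi_j'(S+t)$. This derivative is continuous, being a convolution of a bounded function with an integrable one.

The vector $\boldsymbol u=\boldsymbol u(C)$ is independent of $R$, and $r(C)=R(\boldsymbol u^TC\boldsymbol u)^{-1/2}$. It has the angular central Gaussian density $|C|^{1/2}(\boldsymbol u^TC\boldsymbol u)^{-k/2}$ with respect to the uniform distribution $d\boldsymbol u$ on the sphere [20]. Hence
$$\Psi_1(C)=|C|^{1/2}\int\boldsymbol u\boldsymbol u^T\,m\big(-\tfrac12\log\boldsymbol u^TC\boldsymbol u\big)\,d\boldsymbol u. \tag{6}$$
Also $E[w_2(r(C))]=E[\psi_2(S+\frac12\log\boldsymbol\theta^TC^{-1}\boldsymbol\theta)]$. Both expressions are continuously differentiable in $C$. The expansions follow on differentiating at $I_k$ and using
$$\int\boldsymbol u\boldsymbol u^T(\boldsymbol u^TD\boldsymbol u)\,d\boldsymbol u=\frac{2D+Tr(D)I_k}{k(k+2)}.$$

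(ii) Let $H(r)=r^kw_1(r)$, so that $m'(t)=E[R^{1-k}e^tH'(e^tR)]$. Under (a) the integrand is nonnegative. If $m'(t)=0$, then $H'=0$ almost everywhere on $(0,2r^*e^t)$. As $H$ is locally Lipschitz and $H(0+)=0$, it vanishes on this interval, and so $m(t)=0$.

Under (b), $F$ is a mixture of uniform distributions on centred balls. Let $g(y)$ be the density of $\boldsymbol z$ at distance $y$ from the origin. It is a positive mixture of the volumes of intersection of two balls with radii $a,b$ and centres $y$ apart. Each volume is nonincreasing in $y$, and has a negative derivative when $|a-b|<y<a+b$. By Fatou's lemma, the lower derivative of $-g$ is positive throughout $(0,2r^*)$.

Now $m(t)$ is a positive constant times $\int w_1(r)g(e^{-t}r)r^{k-1}dr$. If $m(t)>0$, then $w_1>0$ on a subset of $(0,2r^*e^t)$ of positive measure. A second use of Fatou's lemma gives $m'(t)>0$.

(iii) By (ii), $m$ is nondecreasing, and it is strictly increasing where it is positive. By orthogonal invariance, we may take $C$ diagonal. Suppose that its entries satisfy $c_1>c_2$. Let $\boldsymbol u'$ be $\boldsymbol u$ with its first two coordinates exchanged, and put $t(\boldsymbol u)=-\frac12\log\boldsymbol u^TC\boldsymbol u$. By (6),
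$$\Psi_1(C)_{11}-\Psi_1(C)_{22}=\tfrac12|C|^{1/2}\int(u_1^2-u_2^2)\{m(t(\boldsymbol u))-m(t(\boldsymbol u'))\}\,d\boldsymbol u .$$
Since $\boldsymbol u^TC\boldsymbol u-\boldsymbol u'^TC\boldsymbol u'=(c_1-c_2)(u_1^2-u_2^2)$, the integrand is nonpositive. It is negative almost everywhere on $\{m(t(\boldsymbol u))>0\}$, and this set has positive measure because $\Psi_1(C)\neq0$. So the two diagonal entries differ, a contradiction. $\square$

**Proof of Theorem 2.** (i) By Theorem 1, we may restrict $M$ to have condition number at most $\Lambda$. The functions $\psi_j$ have limits at $\pm\infty$. Hence the kernel of (1) extends to a bounded continuous function of $(M,t)$ on a compact set, with $t\in[-\infty,\infty]$.

The uniform law of large numbers holds for bounded kernels that are continuous on a compact parameter set [21, Example 19.8]. By averaging, $\sup\|\Psi_n-\Psi\|\to_p0$. Thus all roots approach the zero set of $\Psi$ in this compact set.

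At a zero of $\Psi$, we have $\Psi_1=\lambda I_k$ with $\lambda\ge\kappa$. If $t$ is finite, Lemma 2(iii) gives $M=I_k$. If $t=\pm\infty$, the weight $w_1$ is replaced by a positive constant. A constant satisfies (a), so again $M=I_k$.

(ii) Choose $t_1<t_2$ with $H(e^{t_1})>H(e^{t_2})$. Let $F$ give mass $1-p$ to the uniform distribution on $\{\|\boldsymbol x\|\le\delta\}$ and mass $p$ to the uniform distribution on $\{1\le\|\boldsymbol x\|\le1+\delta\}$. The assumptions imply $w_1(0+)=0$. Hence, as $\delta\to0$,
$$m(t)\to2p(1-p)H(e^t)+p^2m_0(t),$$
where $m_0$ does not depend on $p$. Taking first $p$ and then $\delta$ small gives $m(t_1)>m(t_2)$. So $m'$ is negative somewhere, and after rescaling $F$ we have $\eta_1<0$.

Put $\rho(r)=\int_0^rw_1(y)y^{-1}dy$ and $b=E\rho(R)$. The function $\rho$ increases strictly from $0$ to $\infty$, and $R$ is bounded. For $Q>0$ with $|Q|=1$, define $s(Q)>0$ by $E\rho(r(s(Q)^2Q))=b$. Define $s_n(Q)$ in the same way with $U_n$ in place of $E$.

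The function $s$ is continuous and $s(I_k)=1$. Moreover, $s(Q)\to\infty$ as $\|Q^{-1}\|\to\infty$, since then $r(Q)\to\infty$ in probability. For a symmetric traceless $D\ne0$, Lemma 2(i) gives
$$\frac d{da}E\rho(r(e^{aD}))=-\tfrac12\langle D,\Psi_1(e^{aD})\rangle=\eta_1a\|D\|^2+o(a).$$
This is negative for small $a>0$, so $\inf s<1$.

Fix a compact set $\mathcal Q=\{Q:|Q|=1,\ \|Q^{-1}\|\le a_0\}$ which contains a point with $s<1$ and has $s>1$ on its boundary. By the uniform law of large numbers and monotonicity in the scale, $s_n\to_p s$ uniformly on $\mathcal Q$. With probability tending to one, a minimiser $Q_n$ of $s_n$ on $\mathcal Q$ is therefore an interior point and lies outside a fixed neighbourhood of $I_k$.

Let $C_n=s_n(Q_n)^2Q_n$. Then $C_n$ is a local minimiser of $U_n[\rho(r(C))]$ among matrices of the same determinant. Differentiating along $C_n^{1/2}e^{aD}C_n^{1/2}$ for traceless $D$ shows that, at $C_n$,
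$$U_n[w_1\boldsymbol u\boldsymbol u^T]=U_n[w_1]I_k/k,\qquad U_n[\rho]=b. \tag{7}$$

The matrices $C_n$ stay in a fixed compact set of positive definite matrices with probability tending to one. So there is a nonrandom $L>\rho(4r^*)$ such that, with probability tending to one, $\rho(r(C_n))\le L$ for all pairs. Define
$$kw_2=w_1-\delta'\{\min(\rho,L)-b\}.$$
Where $\rho\le b/2$, we have $kw_2\ge\delta'b/2$. Elsewhere $w_1$ is bounded away from zero. Hence $w_2$ is bounded away from zero for small $\delta'>0$, and (W) and (S) hold. By (7), $C_n$ is a root.

Finally, $w_1-kw_2$ is nondecreasing and equals $\delta'(\rho-b)$ on $(0,4r^*)$. This gives (F) and $\eta_2>0$. $\square$

**Proof of Theorem 3.** We first prove consistency. As in the proof of Theorem 2(i), all roots approach the zeros of $\Psi$. By (F), no zero has $t=\pm\infty$. Under (a) or (b), every zero has $M=I_k$, and then (F) gives $t=0$. Also $m(0)\ge k\kappa$, so $\eta_1>0$ by Lemma 2(ii).

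Under (c), let $\ell(t)=E[\rho(e^tR)-\rho(R)]-kt$. By (c) and (F), its unique minimiser is $0$. Thus $E[Rw_1'(R)]=\ell''(0)\ge0$, and $\eta_1>0$. Uniformly on compact sets, (2) minus $U_n[\rho(R)]$ converges in probability to
$$E\,\ell\big(\tfrac12\log\boldsymbol\theta^TC^{-1}\boldsymbol\theta\big)+\tfrac12\big\{kE\log\boldsymbol\theta^TC^{-1}\boldsymbol\theta+\log|C|\big\}.$$
By concavity of the logarithm, applied in an eigenbasis of $C$, the term in braces is nonnegative and vanishes only for scalar $C$. So $I_k$ is the unique minimiser. Since $\widehat C$ stays in a compact set, $\widehat C\to_pI_k$. (This robustness of pseudo-likelihood to the radial law is a known phenomenon; compare [8].)

For Dümbgen's estimator we take $Tr(\widehat C)=k$, and Theorem 2(i) gives $\widehat C\to_pI_k$. In all cases $\Psi(I_k)=0$.

Near $I_k$, the kernel of (1) is Lipschitz in $C$, uniformly in $\boldsymbol z$. Averaging and the bracketing inequality for Lipschitz parametric classes [21, Example 19.7 and Corollary 19.35] give, for small $\delta$,
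$$E\sup_{\|C-I_k\|\le\delta}\|\Psi_n(C)-\Psi(C)-\Psi_n(I_k)\|\le B\delta/\sqrt n.$$
Consequently,
$$\Psi(\widehat C)=-\Psi_n(I_k)+o_p(n^{-1/2}),\qquad \Psi_n(I_k)=O_p(n^{-1/2}).$$
The map $\Psi^\circ$ is continuously differentiable and vanishes at all scalar matrices. By Lemma 2(i),
$$\Psi(\widehat C)^\circ=-2\eta_1(\widehat V-I_k)+o_p(\|\widehat V-I_k\|).$$
Hence $\widehat V-I_k=\Psi_n(I_k)^\circ/(2\eta_1)+o_p(n^{-1/2})$. If $\eta_2\ne0$, taking traces similarly gives $Tr(\widehat C-I_k)=Tr\Psi_n(I_k)/(2\eta_2)+o_p(n^{-1/2})$.

For a centred even kernel $h$, Hoeffding's decomposition reads
$$U_n[h]=\frac2n\sum_{i=1}^nE[h(\boldsymbol x_i-\boldsymbol x_0)\mid\boldsymbol x_i]+\text{remainder}, \tag{8}$$
where $\boldsymbol x_0\sim F$ is independent of the sample and the remainder has variance at most $2Eh^2/(n(n-1))$. Let $\boldsymbol u_1=\boldsymbol x_1/\|\boldsymbol x_1\|$. Invariance under the orthogonal maps that fix $\boldsymbol u_1$ gives
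$$E[w_1(R)(\boldsymbol\theta\boldsymbol\theta^T-I_k/k)\mid\boldsymbol x_1]=\eta_1\alpha(\|\boldsymbol x_1\|)(\boldsymbol u_1\boldsymbol u_1^T-I_k/k). \tag{9}$$
This proves (4). If $\eta_2\neq0$, it also gives $\widehat C-I_k=n^{-1}\sum_iIF(\boldsymbol x_i)+o_p(n^{-1/2})$, and the central limit theorem completes the proof. $\square$

Two more lemmas prepare the proof of Theorem 4. From now on $k\to\infty$ and $k/n\to0$. Put
$$W=k\boldsymbol\theta\boldsymbol\theta^T-I_k,\qquad Z(f)=U_n[f(S)W],\qquad \Gamma=\sup_{\|A\|=1}U_n[\langle A,W\rangle^2].$$
The symmetric traceless matrices form a space of dimension $N=(k-1)(k+2)/2$, and $k^2/2\le N\le k^2$. Orthogonal conjugation acts irreducibly on this space. So, for $A$ and $D$ in it and a Haar orthogonal matrix $O$,
$$E\langle O^TAO,D\rangle^2=\|A\|^2\|D\|^2/N. \tag{10}$$
We also have $\|W\|\le k$ and
$$E\langle A,W\rangle^2=\frac{2k}{k+2}\|A\|^2,\qquad E\langle A,W\rangle^4\le60\|A\|^4. \tag{11}$$
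For the last bound, let $\boldsymbol g$ be standard normal. Then $E\|\boldsymbol g\|^8\ge k^4$ and $E(\boldsymbol g^TA\boldsymbol g)^4=12\|A\|^4+48Tr(A^4)$, and $\|\boldsymbol g\|$ is independent of $\boldsymbol g/\|\boldsymbol g\|$.

**Lemma 3.** *(i) $E\Gamma/k\to0$.*

*(ii) Split the real line into $J\le n'$ intervals $\mathcal I_j$ with $P(S\in\mathcal I_j)=1/J$, and let $Y_J=\max_j\sup_y\|Z(1_{\mathcal I_j\cap(y,\infty)})\|$. Then $EY_J^4\le Bk^4/(n^2J)$.*

**Proof of Lemma 3.** By averaging, we may use $n'$ independent pairs $(S_l,W_l)$ in both parts.

(i) In this case, $n'\Gamma$ is the largest eigenvalue of the Gram matrix $(\langle W_l,W_{l'}\rangle)$. Its diagonal entries are at most $k^2$. Let $G$ be its off-diagonal part, and expand $ETr(G^4)$ over closed walks of length four.

By (11), a walk with four distinct indices contributes $N\{2k/(k+2)\}^4\le16k^2$. There are at most $2n'^3$ other walks, and each contributes at most $E\langle W_1,W_2\rangle^4\le60k^4$. Hence
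$$\frac{E\Gamma}k\le\frac k{n'}+\Big(\frac{16}{k^2}+\frac{120}{n'}\Big)^{1/4}\to0.$$

(ii) Condition on the $S_l$, and order the $n_j$ of them that fall in $\mathcal I_j$. The corresponding $W_l$ are independent and centred, and their sum has fourth norm moment at most $3n_j^2k^4$. By Doob's inequality, the maximal partial sum has fourth norm moment at most $(4/3)^4\,3n_j^2k^4$. Now use $En_j^2\le2(n'/J)^2$, divide by $n'^4$ and sum over $j$. $\square$

For bounded $f$, symmetry gives
$$E[f(S)W\mid\boldsymbol x_1]=\beta_f(\|\boldsymbol x_1\|)(\boldsymbol u_1\boldsymbol u_1^T-I_k/k)$$
for a scalar function $\beta_f$. Define
$$v(f)=\frac{8E[\beta_f(\|\boldsymbol x_1\|)^2]}{k(k+2)}.$$
For every symmetric traceless $A$, we have $v(f)\|A\|^2=4\,Var\,E[f(S)\langle A,W\rangle\mid\boldsymbol x_1]$. Thus $v^{1/2}$ is a seminorm, and $v(f)\le8Ef(S)^2$ by (11).

Let $\mathcal B_L$ be the class of continuous functions whose supremum norm and total variation are at most $L$. Each $f\in\mathcal B_L$ has the form $f(-\infty)+\int1_{(y,\infty)}\,df(y)$. Lemma 3(ii) with $J=1$ therefore gives
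$$\sup_{f\in\mathcal B_L}\|Z(f)\|\le2LY_1=O_p(k/\sqrt n). \tag{12}$$

The next lemma uses the two-copy argument of Hoeffding [9] and of Diaconis and Freedman [4]. It is what allows the root to be chosen from the data.

**Lemma 4.** *Let $A$ be as in Theorem 4. With the data held fixed, put $\chi(f)=E_O\exp\{i\sqrt n\langle O^TAO,Z(f)\rangle\}$. Then, for each $L$,*
$$\sup_{f\in\mathcal B_L}|\chi(f)-e^{-v(f)/2}|\to_p0.$$

**Proof of Lemma 4.** Let $f$ be measurable with $|f|\le L+1$, and let $A'$ be symmetric and traceless with $\|A'\|\le2$. The kernel $f(S)\langle A',W\rangle$ is centred, and its fourth moment is bounded by (11). By (8) and a third-order Taylor expansion of the characteristic function,
$$E\exp\{i\sqrt n\langle A',Z(f)\rangle\}-\exp\{-v(f)\|A'\|^2/2\}\to0,$$
uniformly in $f$ and $A'$.

Let $A_1$ and $A_2$ be independent copies of $O^TAO$, independent of the data. By (10), $\|A_1-A_2\|^2\to_p2$. Hence, uniformly in $f$,
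$$E\chi(f)-e^{-v(f)/2}\to0,\qquad E|\chi(f)|^2-e^{-v(f)}\to0,$$
because $E|\chi(f)|^2=E\exp\{i\sqrt n\langle A_1-A_2,Z(f)\rangle\}$. It follows that
$$\sup_{|f|\le L+1}E\big|\chi(f)-e^{-v(f)/2}\big|^2\to0. \tag{13}$$

To move the supremum inside, fix $J$ and take $f\in\mathcal B_L$. On each $\mathcal I_j$, replace $f$ by its limit at the left end point, rounded to a multiple of $1/J$. The resulting step function $\tilde f$ belongs to a finite family whose size depends only on $J$ and $L$. Writing the increments of $f$ within each interval as integrals with respect to $df$ gives
$$\|Z(f-\tilde f)\|\le(L+1)Y_J,\qquad E(f-\tilde f)(S)^2\le2(L^2+1)/J.$$
By (10), $|\chi(f)-\chi(\tilde f)|\le\sqrt{n/N}\,(L+1)Y_J$. By Lemma 3(ii), this bound has expectation $O(J^{-1/4})$. Also $|v(f)^{1/2}-v(\tilde f)^{1/2}|=O(J^{-1/2})$. Apply (13) to the finite family, and then let $J\to\infty$. $\square$

**Proof of Theorem 4.** Put $f_t(s)=\psi_1(s-t)$, $\bar\psi(t)=Ef_t(S)$ and $\widehat t=\log\widehat\sigma$. Then $\widehat C=e^{2\widehat t}M^{-1}$ with $Tr(M)=k$.

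*Linearisation.* By Theorem 1, with probability tending to one, $\widehat C$ is a root and the eigenvalues of $M$ and $\widehat V$ lie in $[1/\Lambda,\Lambda]$. Let $g=\psi_1(S+\frac12\log q-\widehat t)/q$. Equation (5) says that $U_n[g(W+I_k)]$ is proportional to $\widehat V$. Comparing traces gives
$$U_n[g]\,(\widehat V-I_k)=U_n[gW]. \tag{14}$$
Since $q\in[1/\Lambda,\Lambda]$, we have $U_n[g]\ge\kappa/\Lambda$ and $|g-f_{\widehat t}(S)|\le B|q-1|$.

Next, $q-1=\langle M-I_k,W\rangle/k$. Also
$$M-I_k=\frac{(\widehat V^{-1}-I_k)^\circ}{Tr(\widehat V^{-1})/k},$$
and the denominator is at least one. Hence $\|M-I_k\|\le\Lambda\|\widehat V-I_k\|\le\Lambda^2\sqrt k$. By Lemma 3(i),
$$U_n[(q-1)^2]\le\Lambda^2\Gamma\|\widehat V-I_k\|^2/k^2\le\Lambda^4\Gamma/k=o_p(1). \tag{15}$$
The Cauchy–Schwarz inequality gives $\|U_n[\xi W]\|\le\Gamma^{1/2}U_n[\xi^2]^{1/2}$ for any array $\xi$. With the first inequality in (15), this yields
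$$\|U_n[gW]-Z(f_{\widehat t})\|\le B(\Gamma/k)\|\widehat V-I_k\|. \tag{16}$$

By averaging and the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function of the $S_{ij}$ has uniform error $O_p(n^{-1/2})$. As the $\psi_j$ have bounded variation,
$$\sup_t|U_n[\psi_j(S-t)]-E\psi_j(S-t)|=o_p(1),\qquad j=1,2. \tag{17}$$
So $U_n[g]=\bar\psi(\widehat t)+o_p(1)$. Let $\mathcal G$ be the event that $\widehat C$ is a root and $\bar\psi(\widehat t)\ge\kappa/(2\Lambda)$. It is orthogonally invariant, and $P(\mathcal G)\to1$.

On $\mathcal G$ define
$$\Delta=\widehat V-I_k-Z(f_{\widehat t})/\bar\psi(\widehat t),$$
and let $\Delta=0$ otherwise. By (14) and (16), $\|\Delta\|=o_p(1)\|\widehat V-I_k\|$. Then (12) gives
$$\|\widehat V-I_k\|=O_p(k/\sqrt n),\qquad \|\Delta\|=o_p(k/\sqrt n).$$
The matrix $\Delta$ is traceless, and by equivariance its law is invariant under orthogonal conjugation. By (10), $E[\langle A,\Delta\rangle^2\mid\|\Delta\|]=\|\Delta\|^2/N$. Hence
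$$\langle A,\Delta\rangle=o_p(n^{-1/2}). \tag{18}$$

*The variance.* Consider any $t$ with $\bar\psi(t)\ge\kappa/(2\Lambda)$. For the weight $w_1(e^{-t}\,\cdot)$,
$$2\eta_1=\frac{k\bar\psi(t)+E\psi_1'(S-t)}{k+2}=\bar\psi(t)+O(1/k).$$
By (9), $\beta_{f_t}=\eta_1\alpha$. Therefore, uniformly in such $t$,
$$v(f_t)=8\eta_1^2\,\tau(e^t)=2\bar\psi(t)^2\tau(e^t)\{1+O(1/k)\}. \tag{19}$$
Since $v(f_t)\le8K^2$, the value $\tau(e^t)$ is bounded above.

For a lower bound, let $\boldsymbol u_2=\boldsymbol x_2/\|\boldsymbol x_2\|$. The vector $\boldsymbol\theta$ lies in the span of $\boldsymbol u_1$ and $\boldsymbol u_2$, so
$$(\boldsymbol\theta^T\boldsymbol u_1)^2+(\boldsymbol\theta^T\boldsymbol u_2)^2\ge1-|\boldsymbol u_1^T\boldsymbol u_2|.$$
By exchangeability and $E|\boldsymbol u_1^T\boldsymbol u_2|\le k^{-1/2}$,
$$(1-1/k)E\beta_{f_t}=E\big[f_t(S)\{k(\boldsymbol\theta^T\boldsymbol u_1)^2-1\}\big]\ge\frac k2\big\{\bar\psi(t)-Kk^{-1/2}\big\}-K.$$
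Thus $v(f_t)\ge2\bar\psi(t)^2-O(k^{-1/2})$, and (19) gives $\tau(e^t)\ge1-O(k^{-1/2})$.

*The limit.* Fix a real number $a$. Let
$$\widehat f=\frac{a\,f_{\widehat t}}{\bar\psi(\widehat t)\sqrt{2\tau(\widehat\sigma)}}$$
on $\mathcal G$, and let $\widehat f=0$ otherwise. For large $n$, this random function lies in a fixed class $\mathcal B_L$, and $v(\widehat f)\to_pa^2$ by (19).

Replacing each $\boldsymbol x_i$ by $O\boldsymbol x_i$ preserves the law of the sample and leaves $\widehat f$ unchanged. It turns $Z(\widehat f)$ into $OZ(\widehat f)O^T$. Averaging over $O$ and using Lemma 4, we obtain
$$E\exp\{i\sqrt n\langle A,Z(\widehat f)\rangle\}=E\chi(\widehat f)\to e^{-a^2/2}.$$
Together with (18), this proves the theorem. $\square$

**Proof of Corollary 1.** Let $\varphi=\psi_1-\psi_2$. The monotonicity assumptions and $E\varphi(S)=0$ give
$$E|f_t(S)-f_0(S)|\le|E\varphi(S-t)|\quad\text{for all }t.$$
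At a root, $U_n[\varphi(S+\frac12\log q-\widehat t)]=0$. By (15) and (17), the right-hand side above is $o_p(1)$ at $t=\widehat t$. Since $v^{1/2}$ is a seminorm with $v(f)\le8Ef(S)^2$, it follows that
$$v(f_{\widehat t})-v(f_0)\to_p0,\qquad \bar\psi(\widehat t)-\bar\psi(0)\to_p0.$$
As $\bar\psi(0)\ge\kappa$, relation (19) and the lower bound on $\tau$ apply at $t=0$ as well. Hence $\tau(\widehat\sigma)/\tau\to_p1$. $\square$
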